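# NON-NEGATIVE SOURCE SEPARATION: ZERO PATTERNS THAT ALLOW A UNIQUE SOLUTION WITH POSITIVE PROBABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A non-negative separation can be unique only if the sources and the mixing coefficients contain well-placed zeros. For exact mixtures of $p$ sources with full rank $p$, we ask which zero patterns give uniqueness on a set of values of positive measure. When each source is the only one absent from some mixture, we obtain a necessary and sufficient condition that can be tested in randomized polynomial time. It applies to local uniqueness, and to uniqueness itself if $p$ mixtures and $p$ samples contain all the sources. For arbitrary patterns, we extend the classical support condition to rank inequalities that are necessary for almost all values. We also determine exactly the possible numbers of zeros per source, when the numbers of mixtures and samples are free. Finally, we show that recognizing the patterns themselves is $\exists\mathbb R$-hard in general.

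## 1. INTRODUCTION

In non-negative source separation, $m$ mixtures of $p\ge2$ sources are observed at $n$ samples. The data follow the model

$$X=AS,\qquad A\ge0,\quad S\ge0,\tag{1}$$

where $A$ is the $(m\times p)$ mixing matrix and $S$ is the $(p\times n)$ source matrix. An estimate of these factors is meaningful only if $X$ determines them up to scale and order.

Moussaoui, Brie and Idier [1] showed that for two sources this depends only on the positions of the zeros. For more sources they gave a necessary condition and asked for a necessary and sufficient one. Their argument shows that no row of $S$ has its support contained in that of another row, and likewise for the columns of $A$. This condition reappears in [2–4]. Sufficient conditions rely on separable or sufficiently scattered factors [2, 3, 5]. Uniqueness of a given rational factorization can be decided in polynomial time for fixed $p$ [6].

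The closest work is that of Krone and Kubjas [7]. They introduce infinitesimal rigidity, prove that it requires $p^2-p+1$ zeros, and show that uniqueness implies it when a certain Kruskal rank is maximal. They describe the patterns with $p^2-p+1$ zeros that admit infinitesimally rigid factorizations for $p=3$, and for $5\times5$ data with $p=4$. They also report a stronger necessary condition due to H. Chen, who conjectured it to be sufficient. We know of no exact characterization valid for all $p$.

Section 2 states the problem for data of rank $p$. Section 3 solves it when each source is the only one absent from some mixture, with an additional assumption of zero-free rows and columns for global uniqueness. Section 4 treats arbitrary patterns. It strengthens the condition of [1], characterizes the possible numbers of zeros, and proves that the general problem is $\exists\mathbb R$-hard.

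## 2. PROBLEM STATEMENT

We assume that $\operatorname{rank}A=\operatorname{rank}S=p$. Every factorization of $X$ with $p$ sources then has the form $(AT^{-1},TS)$. The matrix $T$ is *admissible* if both factors are non-negative. It is *monomial* if it is the product of a permutation matrix and a positive diagonal matrix.

### 2.1. Definitions

**Definition 1.** *The pair $(A,S)$ is* unique *if every admissible $T$ is monomial. It is* locally unique *if every admissible $T$ close enough to the identity $\mathrm{Id}$ is diagonal.*

**Definition 2.** *A* pattern *consists of the sizes $m,p,n$ and a set $Z$ of positions in $A$ and $S$, called its zeros. Let $\mathcal L$ be the linear space of real pairs vanishing on $Z$. A* realization *is a pair in $\mathcal L$ whose other entries are positive and whose factors have rank $p$. It is* generic *if these entries are algebraically independent over $\mathbb Q$.*

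We consider only patterns that have a realization. The realizations form an open subset of $\mathcal L$, and almost all of them are generic. A property holds *with positive probability* if it holds on a set of realizations of positive Lebesgue measure. Our question is which patterns give uniqueness with positive probability.

**Definition 3.** *A pattern is* non-nested *if no row of $S$ has its support contained in that of another row, and likewise for the columns of $A$. It is* padded *if at least $p$ rows of $A$ and $p$ columns of $S$ have no zero. A zero is* isolated *if it is the only zero in its row of $A$, or in its column of $S$.*

### 2.2. Isolated Zeros

Proposition 2 of [1] is stated with the following two conditions:

- **(A1)** every row of $S$ contains an isolated zero;
- **(A2)** every column of $A$ contains an isolated zero.

For $p\ge3$ these are not literally necessary, as $A=S=\mathrm{Id}$ shows. What the proof in [1] establishes is non-nesting. We shall see, however, that either condition makes an exact and efficient criterion possible.

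## 3. CASE OF AN ISOLATED ZERO FOR EACH SOURCE

### 3.1. Preliminaries

Let $\mathcal H$ be the space of $(p\times p)$ matrices with zero diagonal, with the entrywise inner product. Its dimension is $N=p^2-p$, and $E_{uv}=e_ue_v^T$ denotes a unit matrix. Write $a_\ell^T$ for row $\ell$ of $A$ and $s_k$ for column $k$ of $S$. Following [7], attach to each $z\in Z$ a *generator* in $\mathcal H$:

$$g_z=e_us_k^T\ \text{ for the zero }s_{uk},\qquad g_z=-a_\ell e_v^T\ \text{ for the zero }a_{\ell v}.\tag{2}$$

If $T=\mathrm{Id}+tD+o(t)$, the entry of $(AT^{-1},TS)$ at $z$ is $t\langle g_z,D\rangle+o(t)$.

A *flex* is a matrix $D\in\mathcal H$ such that $\langle g_z,D\rangle\ge0$ for all $z\in Z$. A pair in $\mathcal L$ is *rigid* (infinitesimally rigid in [7]) if its only flex is $0$. By compactness of the unit sphere, rigidity is an open condition in $\mathcal L$.

Stiemke's lemma says that a finite family of vectors has a linear relation with all coefficients positive, unless some vector has a non-negative inner product with all of them and a positive one with at least one. Hence a pair is rigid if and only if

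$$\operatorname{span}\{g_z\}=\mathcal H\quad\text{and}\quad\sum_z\omega_zg_z=0\ \text{ for some weights }\omega_z>0.\tag{3}$$

**Definition 4.** *A pattern is* redundant *if, at a generic realization, the generators span $\mathcal H$ and still do so after any one of them is deleted.*

Redundancy is a condition on generic ranks. It can therefore be tested in randomized polynomial time by substituting random integers for the entries.

**Remark 1.** Let $D\ne0$ be a flex of a realization, supported on $I\times J$ with $I\cap J=\emptyset$. Then $D^2=0$, so $(\mathrm{Id}+tD)^{-1}=\mathrm{Id}-tD$. Thus $\mathrm{Id}+tD$ is admissible for small $t>0$, and local uniqueness fails. The choice $D=\pm E_{uv}$ is the argument of [1] that non-nesting is necessary.

The first assertion of the next lemma is [7, Proposition 4.2].

**Lemma 1.** *Let $(A,S)\in\mathcal L$ be non-negative and rigid, with both factors of rank $p$. Then it is locally unique. If it is unique, so is every realization close enough to it.*

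**Proof.** Suppose that non-negative pairs $(A_\nu,S_\nu)\in\mathcal L$ tend to $(A,S)$ and have non-diagonal admissible matrices $T_\nu\to\mathrm{Id}$. After scaling rows, $T_\nu=\mathrm{Id}+t_\nu D_\nu$ with $D_\nu\in\mathcal H$, $\|D_\nu\|=1$ and $t_\nu\to0^+$. At the zeros of $S$ we have $D_\nu S_\nu\ge0$. Since $T_\nu^{-1}=\mathrm{Id}-t_\nu D_\nu T_\nu^{-1}$, at the zeros of $A$ we have $A_\nu D_\nu T_\nu^{-1}\le0$. A limit point of $D_\nu$ is then a non-zero flex, which is impossible. Taking a constant sequence of pairs gives local uniqueness.

Now let $(A,S)$ be unique, and let realizations $(A_\nu,S_\nu)\to(A,S)$ have non-monomial admissible matrices $T_\nu$. Scale so that each row of $T_\nu S_\nu$ sums to one. Then $A_\nu T_\nu^{-1}$ has the same row sums as $A_\nu S_\nu$, so both transformed factors are bounded. As $A$ and $S$ have rank $p$, the matrices $T_\nu$ and $T_\nu^{-1}$ are bounded too.

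Along a subsequence, $T_\nu$ tends to a matrix $T$ admissible for $(A,S)$, which must be monomial. The matrices $T^{-1}T_\nu$ contradict the first paragraph. ∎

### 3.2. Curves of Admissible Solutions

The next lemma adapts the constant rank argument of Asimow and Roth [8]. It holds for every pattern and needs no assumption on the Kruskal rank.

**Lemma 2.** *If a generic realization is locally unique, its generators span $\mathcal H$. They still do so after the generator of any one isolated zero is deleted.*

**Proof.** Consider the map $\Phi(T,B,C)=(BT,T^{-1}C)$ on $GL_p\times\mathcal L$. Write a variation of $T$ as $DT$. The kernel of $d\Phi$ consists of the variations

$$(DT,\,-BD,\,DC)\quad\text{with}\quad(-BD,DC)\in\mathcal L.$$

Its dimension is $p^2$ minus the rank of the generators of $(B,C)$. This rank is maximal at the generic pair $(A,S)$, hence constant nearby. By the constant rank theorem, the fibre of $\Phi$ through $(\mathrm{Id},A,S)$ is locally a manifold tangent to the kernel. So every $D\in\mathcal H$ orthogonal to all generators gives a curve

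$$T(t)=\mathrm{Id}+tD+o(t),\qquad(AT(t)^{-1},T(t)S)\in\mathcal L.\tag{4}$$

The ranks of $A$ and $S$ were not used here. For small $t$, the matrix $T(t)$ is admissible, so local uniqueness forces $D=0$.

Now let $z$ be isolated, and let $D\in\mathcal H\setminus\{0\}$ be orthogonal to all other generators. By the first part, we may choose its sign so that $\langle g_z,D\rangle>0$. Delete the row of $A$ or column of $S$ containing $z$, and apply (4) to the remaining pair, whose non-zero entries are still algebraically independent. For small $t>0$, the zero $z$ becomes positive and all other zeros are preserved. This contradicts local uniqueness. ∎

### 3.3. Uniqueness Conditions

**Proposition 1.** *For a pattern satisfying (A1) or (A2), the following are equivalent:*

*(a) the solution is locally unique with positive probability;*

*(b) some realization is rigid;*

*(c) the pattern is non-nested and redundant.*

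*If the pattern is also padded, they are equivalent to each of:*

*(d) the solution is unique with positive probability;*

*(e) the solution is unique on a non-empty open set of realizations.*

**Proof 1.** By transposition we may assume (A2). For each $v$, choose a row of $A$ whose only zero is in column $v$. Call this row, its zero and its generator *pivots*. We use an intermediate statement:

(c′) the pattern is non-nested, and at a generic realization the generators span $\mathcal H$ after any one pivot is deleted.

Remark 1 and Lemma 2 give (a) ⇒ (c′). Openness of rigidity and Lemma 1 give (b) ⇒ (a). Openness and (3) give the redundancy in (b) ⇒ (c), and Remark 1 gives the non-nesting. Clearly (c) ⇒ (c′).

*(c′) ⇒ (b).* Fix a generic realization. Only its pivot rows will be changed. For real weights $\omega$ on the non-pivot zeros, put

$$W(\omega)=\sum_{z\text{ non-pivot}}\omega_zg_z.$$

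Replace the $v$-th pivot row by the transpose of column $v$ of $W(\omega)$. The new pair lies in $\mathcal L$, and its pivot generators sum to $-W(\omega)$. Its generators therefore satisfy a relation with weights $\omega$, and weight $1$ on each pivot. We need an $\omega$ that gives both full rank and positivity.

By (c′), each original pivot generator occurs in some linear relation among the original generators. A suitable combination of these relations has a non-zero coefficient on every pivot. Let $\omega^0$ be its non-pivot part. At $\omega^0$, each new pivot row is a non-zero multiple of the original one, so the generators span $\mathcal H$. Hence some $(N\times N)$ minor $\Delta(\omega)$ of the new generators is a non-zero polynomial.

By non-nesting, the sum of the generators coming from $S$ is positive off the diagonal. Give them weight $1$, and give the other non-pivot generators small positive weights. This shows that the open set

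$$\{\omega>0:\ W(\omega)\text{ is positive off the diagonal}\}$$

is non-empty. Choose $\omega$ in it with $\Delta(\omega)\ne0$. The new pair is positive outside $Z$ and satisfies (3). A small perturbation of the pivot rows makes $A$ of rank $p$ and preserves rigidity.

*Padded patterns.* The implications (e) ⇒ (d) ⇒ (a) are clear. Assume (b). Replace $p$ zero-free rows of $A$, and $p$ zero-free columns of $S$, by those of $\mathrm{Id}$. The generators attached to $Z$ do not change. An admissible $T$ now satisfies $T\ge0$ and $T^{-1}\ge0$, so it is monomial. The new pair is a limit of realizations, and Lemma 1 gives (e). ∎

The last step uses neither (A1) nor (A2). It is an open version of the addition of positive rows and columns in [7, Corollary 4.7]. Redundancy has a similar role for tensegrity frameworks whose cables and struts may be chosen freely [9]. Here the directions of the inequalities are imposed.

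When all zeros of $A$ are isolated, the criterion becomes purely combinatorial. Let $d_v$ be the number of zeros in column $v$ of $A$. For $J\subseteq\{1,\dots,p\}$, put

$$\rho_u(J)=\operatorname{rank}\,(s_{jk})_{j\in J,\ k:\,s_{uk}=0}.\tag{5}$$

For generic $S$, this is the largest number of non-zero entries of this submatrix lying in distinct rows and columns.

**Proposition 2.** *Let each row of $A$ have at most one zero, the pattern of $S$ being arbitrary.*

*(i) The solution is locally unique with positive probability if and only if the supports of the rows of $S$ are not nested and, for generic $S$,*

$$\sum_{u=1}^p\rho_u(J)+\sum_{v\in J}d_v>(p-1)|J|\qquad\text{for all }J\ne\emptyset.\tag{6}$$

*For padded patterns, the same condition characterizes uniqueness with positive probability.*

*(ii) A generic realization is locally unique if and only if it satisfies (3).*

**Proof 2.** (i) Both sides of the equivalence imply $d_v\ge1$ for every $v$: use Remark 1 on one side and $J=\{v\}$ on the other. So we may assume (A2), which makes the columns of $A$ non-nested. It remains to identify the rank condition in (c′) with (6).

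We use the following form of Rado's theorem [10]. Given subspaces $G,C_1,\dots,C_h$ of $\mathcal H$, one can choose a vector in each $C_i$ so that these vectors span $\mathcal H$ together with $G$ if and only if

$$\dim\Big(G+\sum_{i\notin F}C_i\Big)+|F|\ge N\qquad\text{for all }F\subseteq\{1,\dots,h\}.$$

Let $G$ be the span of the generators of $S$. For each zero in column $v$ of $A$, take the subspace $\mathcal H_v$ of matrices supported on column $v$. The generators of $A$ are independent generic choices in these subspaces. It suffices to consider sets $F$ containing all or none of the copies of each $\mathcal H_v$. Moreover,

$$\dim\Big(G+\sum_{v\notin J}\mathcal H_v\Big)=N-(p-1)|J|+\sum_u\rho_u(J).$$

So the generators span $\mathcal H$ exactly when (6) holds with $\ge$ in place of $>$. Deleting a pivot lowers one $d_v$ by one. The weak inequalities survive every such deletion exactly when (6) holds.

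(ii) Sufficiency is Lemma 1. Conversely, choose a rational $\varepsilon>0$ such that no $\mathrm{Id}+E$ with $E\in\mathcal H$ and $0<\|E\|<\varepsilon$ is admissible. By quantifier elimination, this property of a pair in $\mathcal L$ depends on the signs of finitely many non-zero rational polynomials. It therefore holds in a neighbourhood of the generic pair.

Suppose that $D\ne0$ is a flex, and put $T=\mathrm{Id}+tD$. Then $TS\ge0$ for small $t>0$. Form $B\ge0$ from $A$ by replacing each zero $a_{\ell v}$ with $-t(AD)_{\ell v}$. This zero is isolated and $D_{vv}=0$, so $(BT)_{\ell v}=0$. Thus $(BT,S)$ is a realization tending to $(A,S)$, and $T$ is admissible for it. This is a contradiction. ∎

### 3.4. Numerical Example

Take $p=3$ and

$$S=\begin{bmatrix}0&0&1&1\\1&2&0&1\\2&1&1&0\end{bmatrix},\qquad A=\begin{bmatrix}0&1&1\\1&0&1\\1&1&0\end{bmatrix}.$$

The rows of $A$ are the pivots that Proof 1 builds from the weights $(\frac13,\frac13,1,1)$. The generators span $\mathcal H$, so the pair is rigid. However, no realization of this pattern is unique, because $X=\mathrm{Id}\cdot X$ is another solution. The padding assumption therefore cannot simply be omitted.

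Next take $p=4$ and padded patterns with all zeros isolated. If row $u$ of $S$ has $c_u$ zeros, then $\rho_u(J)=\min(c_u,|J\setminus\{u\}|)$. The two choices below are non-nested and have the $13$ zeros required in [7].

- For $c=(3,2,2,2)$ and $d=(1,1,1,1)$, condition (6) holds. An open set of realizations is unique.
- For $c=(1,1,2,3)$ and $d=(2,2,1,1)$, condition (6) fails at $J=\{3,4\}$. Proposition 3 below, with $I=\{1,2\}$, shows that no realization at all is unique.

## 4. CASE OF ARBITRARY PATTERNS

### 4.1. Necessary Conditions

For $I,J\subseteq\{1,\dots,p\}$, put

$$e(I,J)=|I||J|-|I\cap J|,\qquad\rho'_v(I)=\operatorname{rank}\,(a_{\ell i})_{\ell:\,a_{\ell v}=0,\ i\in I}.$$

**Proposition 3.** *Let $(A,S)$ be a locally unique realization, and let $e(I,J)>0$. If $I\cap J=\emptyset$, or if $(A,S)$ is generic, then*

$$\sum_{u\in I}\rho_u(J)+\sum_{v\in J}\rho'_v(I)\ \ge\ e(I,J)+1.\tag{7}$$

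The non-nesting condition of [1] is exactly the case $I=\{u\}$, $J=\{v\}$ with $u\ne v$.

**Proof 3.** Let $\mathcal H_{IJ}\subseteq\mathcal H$ consist of the matrices supported on $I\times J$. Its dimension is $e(I,J)$. Project the generators onto it. Those of $S$ and those of $A$ then span subspaces $G_S$ and $G_A$, whose dimensions are the two sums in (7). We have $G_S+G_A=\mathcal H_{IJ}$, by Remark 1 in the disjoint case and by Lemma 2 in the generic case.

If (7) fails, this sum is direct. There is then a $D\in\mathcal H_{IJ}$ such that $\langle g,D\rangle$ equals the sum of the entries of $g$ for $g\in G_S$, and minus that sum for $g\in G_A$. By (2), $\langle g_z,D\rangle>0$ whenever $g_z$ has a non-zero projection. In particular $D\ne0$.

For $T=\mathrm{Id}+tD$ and small $t>0$, all these zeros become positive. The other zeros are preserved exactly, because both $T-\mathrm{Id}$ and $T^{-1}-\mathrm{Id}$ are supported on $I\times J$. So $T$ is admissible, which contradicts local uniqueness. ∎

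### 4.2. Numbers of Zeros

**Proposition 4.** *Let $c_1,\dots,c_p,d_1,\dots,d_p$ be non-negative integers. Consider the patterns, of any sizes $m$ and $n$, with $c_u$ zeros in row $u$ of $S$ and $d_v$ zeros in column $v$ of $A$. One of them gives uniqueness with positive probability if and only if*

$$\sum_{u\in I}c_u+\sum_{v\in J}d_v>|I||J|-|I\cap J|\qquad\text{for all }(I,J)\ne(\emptyset,\emptyset).\tag{8}$$

*In particular, for $p\ge3$, the least number of zeros allowing uniqueness with positive probability is $p^2-p+1$.*

**Proof 4.** For necessity, non-nesting gives $c_u,d_v\ge1$, which covers the case $e(I,J)=0$. The other cases follow from (7), since $\rho_u(J)\le c_u$ and $\rho'_v(I)\le d_v$.

For sufficiency, take a padded pattern with all zeros isolated. It is non-nested because (8) gives $c_u,d_v\ge1$. Given $J\ne\emptyset$, put $I=\{u:c_u<|J\setminus\{u\}|\}$. Then

$$\sum_u\rho_u(J)=\sum_u\min(c_u,|J\setminus\{u\}|)=(p-1)|J|-e(I,J)+\sum_{u\in I}c_u.$$

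Hence (8) implies (6), and Proposition 2 applies.

Taking $I=J=\{1,\dots,p\}$ gives the lower bound $p^2-p+1$. For $p\ge3$ it is attained by $c=(p-1,p-2,\dots,p-2)$ and $d=(1,\dots,1)$. Indeed, $(p-1)|J|-\sum_u\rho_u(J)$ equals $p-1$ when $|J|=p$, is at most $1$ when $|J|=p-1$, and is $0$ otherwise. It is always less than $|J|$, so (6) holds. ∎

### 4.3. Complexity of the General Problem

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the solvability of polynomial equations and inequalities over the reals. It contains NP [11].

**Proposition 5.** *It is $\exists\mathbb R$-hard to distinguish between:*

- *patterns with a non-empty open set of rigid and unique realizations;*
- *patterns with no locally unique realization.*

*This holds even among padded, non-nested, redundant patterns with exactly $p^2-p+1$ zeros. Deciding whether a pattern has a rigid realization is $\exists\mathbb R$-complete.*

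**Proof 5.** Membership of the last problem in $\exists\mathbb R$ follows from (3), with each rank certified by a one-sided inverse. We prove hardness in four steps.

*Step 1: a sign problem.* Call $\sigma\in\{\pm1\}^{I\times J}$ *feasible* if there are positive vectors $x,x',y\in\mathbb R^I$ and $\alpha,\beta,\gamma\in\mathbb R^J$ such that

$$\sigma=\operatorname{sign}M,\qquad M=x\alpha^T+x'\beta^T-y\gamma^T.\tag{9}$$

Scaling rows and columns makes $x'$ and $\gamma$ all-ones vectors. Then $\sigma_{ij}$ records whether the point $(x_i,y_i)$ is below or above the line with slope $\alpha_j$ and intercept $\beta_j$. Positivity of these four quantities is no restriction, since translations and a shear achieve it.

By the theorem of Mnëv and Shor [12, 13] (see [11, Section 4]), it is $\exists\mathbb R$-hard to decide whether a simple arrangement of $r$ pseudolines is combinatorially equivalent to an arrangement of straight lines. Here the pseudolines are graphs of continuous functions, any two cross exactly once, and no three meet.

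Following the encoding of [14], let the rows of $\sigma$ be the below/above vectors of the $1+r+\binom r2$ regions. A straight arrangement makes $\sigma$ feasible. Conversely, $r$ lines have at most that many regions, so lines satisfying (9) form a simple arrangement with exactly these vectors.

These vectors determine the arrangement up to reflection. The unbounded regions are those whose opposite vector also occurs, and they give the order of the slopes up to reversal. The vector missing on each triple of lines then gives the order of its crossings. Feasibility is therefore $\exists\mathbb R$-hard.

*Step 2: the pattern.* The sources are indexed by a disjoint union $I\cup J\cup K$. We begin with the following *main* rows of $A$ and columns of $S$.

| Type | Number | Set of zeros |
|---|---|---|
| row R1 | two | $J$ |
| row R2 | one for each $j\in J$ | $I\cup\{j\}$ |
| row R3 | one for each $\sigma_{ij}=-1$ | $(I\setminus\{i\})\cup\{j\}$ |
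| column C1 | one | $I$ |
| column C2 | one for each $i\in I$ | $J\cup\{i\}$ |
| column C3 | one for each $\sigma_{ij}=+1$ | $(J\setminus\{j\})\cup\{i\}$ |

The *marker* of $(i,j)$ is the zero at $j$ in its row R3, or the zero at $i$ in its column C3. Let $\tau_{ij}$ be entry $i$ of that row, or entry $j$ of that column.

The set $K$ contains one index $\kappa(h)$ for each main row or column $h$, and a set $K_0$ of three more indices. Put $U=J\cup K$ and $V=I\cup K$. A *cell* is a pair $(u,v)$ with $u\ne v$. Assign distinct cells to the main zeros:

- the marker of $(i,j)$ gets $(i,j)$;
- any other zero at $v$ in a main row $h$ gets $(\kappa(h),v)$;
- any other zero at $u$ in a main column $h$ gets $(u,\kappa(h))$.

The cells of $U\times V$ with an index in $K_0$ are unassigned. They form a connected bipartite graph on disjoint copies of $U$ and $V$. Choose a spanning tree $\mathcal T$ of this graph, and complete the pattern as follows.

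- *Pivots.* For each $v\in V$, add a row whose only zero is at $v$. For each $u\in U$, add a column whose only zero is at $u$.
- *Fillers.* For each unassigned cell $(u,v)\notin\mathcal T$, add a row whose only zero is at $v$ if $v\in V$. Otherwise $u\in U$, and we add a column whose only zero is at $u$.
- *Padding.* Add $p$ zero-free rows and $p$ zero-free columns.

The construction takes polynomial time. The number of zeros is $N-|\mathcal T|+|U|+|V|=N+1$. For each cell $(u,v)$, some pivot row, row R1 or row R2 is zero at $v$ and positive at $u$. The symmetric statement holds for $S$, so the pattern is non-nested.

Given weights $\omega_z$, define $M$ by (9) with the following vectors. Let $x,x'$ be the restrictions of the rows R1 to $I$, and $\alpha,\beta$ the weights of their zeros. Let $\gamma$ be the restriction of C1 to $J$, and $y$ the weights of its zeros. Only these zeros and the markers contribute on $I\times J$. Writing $\omega_{ij}$ for the weight of a marker, we get

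$$\Big(\sum_z\omega_zg_z\Big)_{ij}=-M_{ij}+\sigma_{ij}\,\omega_{ij}\,\tau_{ij}\qquad(i\in I,\ j\in J).\tag{10}$$

*Step 3: local uniqueness implies feasibility.* By Remark 1, a locally unique realization has no non-zero flex supported on $I\times J$. Stiemke's lemma, applied in $\mathcal H_{IJ}$, gives positive weights for which (10) vanishes. Hence $\sigma=\operatorname{sign}M$.

*Step 4: feasibility implies rigidity.* Let $\theta$ collect the following real parameters:

- the entries outside $Z$ of all non-pivot rows and columns;
- the weights of all zeros other than pivots and markers;
- a matrix $Y\in\mathcal H$ supported on $U\times V$.

Set $\omega_{ij}=\sigma_{ij}M_{ij}/\tau_{ij}$, and let $W$ be the weighted sum of the non-pivot generators. By (10), $W$ vanishes on $I\times J$. Define $Q$ to be $Y$ on $U\times V$, $-W$ on $U\times J$, and $0$ on the rows in $I$. Then $P=W+Q$ vanishes on the columns in $J$.

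Take the columns of $P$ indexed by $V$ as the pivot rows of $A$. Take the rows of $Q$ indexed by $U$ as the pivot columns of $S$. This gives a pair in $\mathcal L$ depending rationally on $\theta$. With weight $1$ on each pivot,

$$\sum_z\omega_zg_z=W-P+Q=0.\tag{11}$$

We claim that the generators span $\mathcal H$ for generic $\theta$. It suffices to find one such $\theta$. Set all free weights to zero, so that $W=0$, and let $Y$ be the indicator of $\mathcal T$. Choose each filler to be the unit vector that makes its generator $\pm E_{uv}$, where $(u,v)$ is its cell. Set each main row or column $h$ equal to $e_{\kappa(h)}$, adding $e_i$ for type R3 and $e_j$ for type C3. Thus $\tau_{ij}=1$.

A row $h$ of type R3 has generators $-E_{\kappa(h)v}-E_{iv}$, where $v$ runs over its zeros. If $v\ne j$, then $(i,v)$ is a filler cell. If $v=j$, then $(\kappa(h),j)$ is a filler cell. Modulo the fillers, each of these generators is therefore, up to sign, the unit matrix of its assigned cell. The same holds for C3 by symmetry, and directly for the other main types.

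The non-pivot generators thus span all cells outside $\mathcal T$. Since $P=Q=Y$, the pivot generators are, up to sign, the rows of the vertex–edge incidence matrix of $\mathcal T$. This matrix has rank $|\mathcal T|$, which proves the claim.

For generic $\theta$, all weights in (11) are also non-zero, so any one generator can be deleted without lowering the rank. These rank conditions then hold at generic points of $\mathcal L$. The pattern is therefore redundant for every $\sigma$.

Finally, let $\sigma$ be feasible. Choose positive entries and free weights satisfying (9), so that the marker weights are positive. Then make three adjustments, none of which changes $M$:

1. In the column C2 of each $i$, increase the weight of the zero at $i$ until $W>0$ on the cells of $I\times V$.
2. In the row R2 of each $j$, increase the weight of the zero at $j$ until $W<0$ on the cells of $U\times J$.
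3. Take $Y>\max(0,-W)$ on the cells of $U\times V$.

All pivot entries outside $Z$ are now positive. These strict inequalities persist at a nearby generic $\theta$, where the padding ensures that both factors have rank $p$. By (3) and (11), we obtain a rigid realization. The last step of Proof 1 then gives an open set of rigid and unique realizations. ∎

**Remark 2.** Proposition 1 is false without (A1) or (A2). Apply Step 2 to the $(4\times16)$ matrix $\sigma$ whose columns are all sign vectors. Any $M$ in (9) has rank at most $3$, so $w^TM=0$ for some $w\ne0$. A column whose signs agree with those of $w$ makes this impossible. The resulting pattern is padded, non-nested and redundant, yet none of its realizations is locally unique.

## 5. CONCLUSION

For data of rank $p$, the support condition of [1] is the smallest case of the rank inequalities (7). Under (A1) or (A2), non-nesting and redundancy together are necessary and sufficient for local uniqueness with positive probability. For padded patterns they characterize uniqueness with positive probability as well. With no assumption on the pattern, (8) is the strongest necessary condition that depends only on the numbers of zeros per source.

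Proposition 5 limits any extension to all patterns. An exact criterion cannot lie in NP unless $\mathrm{NP}=\exists\mathbb R$, nor in coNP unless $\mathrm{NP}=\mathrm{coNP}$. This covers the description of rigid patterns with $p^2-p+1$ zeros studied in [7]. We know Chen's condition only from the account given there, so we cannot exclude an overlap with (7) for rigid factorizations. If his condition lies in either class, his conjecture would imply the corresponding collapse.

We have not characterized the patterns that give uniqueness for all values. Uniqueness for unpadded patterns, and a combinatorial test of redundancy when both factors have non-isolated zeros, are also left open.

## 6. REFERENCES

[1] S. Moussaoui, D. Brie, and J. Idier, "Non-negative source separation: range of admissible solutions and conditions for the uniqueness of the solution," in *Proc. ICASSP*, 2005.

[2] H. Laurberg, M. G. Christensen, M. D. Plumbley, L. K. Hansen, and S. H. Jensen, "Theorems on positive data: on the uniqueness of NMF," *Computational Intelligence and Neuroscience*, article 764206, 2008.

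[3] K. Huang, N. D. Sidiropoulos, and A. Swami, "Non-negative matrix factorization revisited: uniqueness and algorithm for symmetric decomposition," *IEEE Trans. Signal Processing*, vol. 62, pp. 211–224, 2014.

[4] N. Gillis and R. Rajkó, "Partial identifiability for nonnegative matrix factorization," *SIAM J. Matrix Anal. Appl.*, vol. 44, pp. 27–52, 2023.

[5] D. Donoho and V. Stodden, "When does non-negative matrix factorization give a correct decomposition into parts?," in *Proc. NIPS*, 2003.

[6] H. Wang and M. Yuan, "Structure and exact certification of nonnegative tensor decompositions," arXiv:2610.32787, 2026.

[7] R. Krone and K. Kubjas, "Uniqueness of nonnegative matrix factorizations by rigidity theory," *SIAM J. Matrix Anal. Appl.*, vol. 42, 2021; arXiv:1902.02868.

[8] L. Asimow and B. Roth, "The rigidity of graphs," *Trans. Amer. Math. Soc.*, vol. 245, pp. 279–289, 1978.

[9] T. Jordán, A. Recski, and Z. Szabadka, "Rigid tensegrity labelings of graphs," *European J. Combinatorics*, vol. 30, 2009.

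[10] R. Rado, "A theorem on independence relations," *Quart. J. Math.*, vol. 13, pp. 83–89, 1942. For the deficiency form, see H. Perfect, "Independence spaces and combinatorial problems," *Proc. London Math. Soc.*, vol. 19, 1969.

[11] J. Matoušek, "Intersection graphs of segments and $\exists\mathbb R$," arXiv:1406.2636, 2014.

[12] N. E. Mnëv, "The universality theorems on the classification problem of configuration varieties and convex polytopes varieties," in *Lecture Notes in Mathematics*, vol. 1346, Springer, 1988.

[13] P. W. Shor, "Stretchability of pseudolines is NP-hard," in *Applied Geometry and Discrete Mathematics*, DIMACS Series, vol. 4, 1991.

[14] R. J. Kang and T. Müller, "Sphere and dot product representations of graphs," *Discrete Comput. Geom.*, vol. 47, pp. 548–568, 2012.
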